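\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spend}{\mathrm{spend}}
\newcommand{\waste}{\mathrm{waste}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\opt}{\mathrm{opt}}

\title{Marketing in Symmetric Majority Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao added a marketing budget to the threshold model of diffusion and asked about the complexity of the resulting model. This paper treats networks of $n$ agents in which influence is symmetric, all agents respond equally to marketing, and each threshold is at least half of the total influence on the agent. For such networks, with no initial adopters, a randomized algorithm finds in quasi-polynomial time a campaign that costs $n^{o(1)}p$ and wins at least as many agents as the best campaign with budget $p$. The same holds for arbitrary non-negative values of the agents, and hence for any target set. The fraction one half is critical. If all thresholds are a fixed larger fraction, then a constant factor suffices. At one half, no polynomial-time algorithm achieves a constant factor, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. At every fixed smaller positive fraction, the problem is as hard to approximate as unrestricted target set selection.
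\end{abstract}

\section{Introduction}

\subsection{Social Networks and Marketing}

In the threshold model of diffusion~\cite{g78}, an agent $b$ has a threshold $\theta(b)$, and each agent $a$ who has adopted a product puts pressure $w(a,b)$ on $b$. Naumov and Tao~\cite{nt17} extended this model by a spending function $s$ and a propensity function $\lambda$. If $A$ is the current set of adopters, then $b$ joins them when
\begin{equation}\label{adoption}
\lambda(b)\cdot s(b)+\sum_{a\in A}w(a,b)\ge\theta(b).
\end{equation}
They write $A\rhd_p B$ if some campaign of total cost at most $p$ carries the product from set $A$ to all of set $B$. They axiomatized this relation, and they proposed the computational complexity of the model as a topic for further work.

The question that a marketer would ask first is how to spend a budget $p$ so as to win as many agents as possible, or to win a given set $B$. We say that an algorithm has {\em factor} $R$ if it spends at most $Rp$ and does at least as well as the best campaign with budget $p$. In particular, whenever $\varnothing\rhd_p B$ is true, such an algorithm finds a witness for $\varnothing\rhd_{Rp}B$.

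\subsection{Price of Influence}

Good approximations are known when thresholds are uniformly random~\cite{kkt03,d14}. For given thresholds, the general results are negative. Kempe, Kleinberg, and Tardos~\cite{kkt03} showed that the number of agents reachable with a given number of free samples is NP-hard to approximate within $n^{1-\epsilon}$. {\em Target set selection} asks for the least number of free samples that makes everybody adopt. Chen~\cite{c09} excluded the ratio $2^{\log^{1-\epsilon}n}$ for it, unless NP has quasi-polynomial-time algorithms. Charikar, Naamad, and Wirth~\cite{cnw16} excluded the ratio $n^{1/2-\epsilon}$ under a conjecture on planted dense subgraphs. Cordasco, Gargano, Rescigno, and Vaccaro~\cite{cgrv15} reduced target set selection to the problem with partial incentives, which is model~(\ref{adoption}) on an undirected graph with $\lambda=1$. Exact algorithms and approximation guarantees exist for special graphs, such as trees, cliques, and graphs of small treewidth~\cite{cgrv15,er18}.

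The closest work is that of Como, Durand, and Fagnani~\cite{cdf26}. They express the least cost of full adoption as a minimum over orderings of the agents, and they observe a conservation law and a time-reversal symmetry in undirected networks. When every agent needs half of its neighbours, they identify this cost with a graph parameter that they call the oriented path number. They leave approximation algorithms as an open direction. Up to scaling, the same cost is the minimum {\em imbalance} of a vertex ordering~\cite{b05} and the {\em brush number}~\cite{gmnp09}. It is NP-hard to compute~\cite{b05}, and we know of no published subpolynomial approximation for it. (The ratio $13/8$ in~\cite{b05} concerns an objective that also includes the number of edges.)

\subsection{Majority Rule}

We call a network a {\em majority network} if $w$ is symmetric, $\lambda=1$, and every threshold is at least half of the total influence on the agent. The graph and the weights are otherwise arbitrary. Our main result, Theorem~\ref{main}, is a randomized algorithm for majority networks with no initial adopters. It offers the following choices, where the expected running time is given up to a polynomial in the length of the input.
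\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
factor & time\\ \hline
$O(n^{\epsilon})$, for any fixed $\epsilon>0$ & $n^{O(\log^2 n)}$\\
$n^{O(\log\log\log n/\log\log n)}$ & $n^{O(\log^4 n)}$\\
$(\log n)^{O(1/\epsilon)}$, for any fixed $0<\epsilon<1$ & $2^{O(n^{\epsilon})}$
\end{tabular}
\end{center}
Initial adopters add to $p$ half of the weight of the ties that leave them (Corollary~\ref{initial}). If the goal is full adoption, then the majority condition is only needed on average. In particular, the imbalance and the brush number of every graph can be approximated within the same factors (Corollary~\ref{full}).

Morris~\cite{m00} showed that one half is the largest threshold fraction at which a finite group can start an unbounded contagion. Theorem~\ref{regimes} shows that this fraction is critical for computation as well. Suppose that each threshold is a fixed fraction $q$ of the total influence on the agent. For $q>1/2$, a constant factor is easy to achieve. For $q=1/2$, a constant factor would give a constant approximation for the minimum feedback arc set. For $q<1/2$, a subpolynomial factor would give a subpolynomial approximation for unrestricted target set selection.

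The proof starts from the conservation law: in a majority network, a diffusion cannot waste more peer pressure than the campaign spends. We draw two consequences. First, cheap schedules of adoption can be combined by taking the later of two adoption times, and not only the earlier. This lets us suppress rare behaviour in a random schedule. Second, the ties on which two cheap schedules disagree form a flow of small total value, and each path of this flow goes forward in one schedule and backward in the other. So the path passes only once through the region where the two schedules give similar times. Together, these facts let us cut a network into pieces that are smaller by a factor of about $r$, while the cost grows only by a power of $\log r$.

The remaining tools are known. We use a Sherali--Adams relaxation~\cite{sa90} and remove correlations by conditioning~\cite{brs11,rt12}. Conditioning inside a recursion over time intervals appears in the scheduling algorithm of Levey and Rothvoss~\cite{lr16}. Amplification by minima and maxima goes back to Moore and Shannon~\cite{ms56}. Our ball carving follows~\cite{s95,b96,bnw22}, and its use in Section~\ref{max section} is modelled on the rounding for small-set expansion in~\cite{bfk11}.

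Section~\ref{network section} relates campaigns to schedules. Section~\ref{local section} defines the relaxation and proves the two facts above. Section~\ref{rounding section} rounds the relaxation, and Section~\ref{max section} derives the main result. Section~\ref{half section} compares the three ranges of $q$, and Section~\ref{conclusion section} lists what remains open.

\section{Social Networks}\label{network section}

All networks below are symmetric, and all propensities are equal to one. Any common positive propensity reduces to this case by a change of currency.

\begin{definition}
A network is a triple $(\A,w,\theta)$, where $\A$ is a finite set, $w(a,b)=w(b,a)\ge 0$ and $w(a,a)=0$ for all $a,b\in\A$, and $\theta$ is a real function on $\A$. Let $\deg(a)=\sum_b w(a,b)$. The network is
\begin{enumerate}
\item a majority network if $\theta(a)\ge \deg(a)/2$ for all $a$,
\item a $q$-network if $\theta(a)=q\cdot\deg(a)$ for all $a$.
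\end{enumerate}
\end{definition}

Inputs of algorithms are rational numbers written in binary. For a function $f$ on agents, $f(S)$ stands for $\sum_{a\in S}f(a)$. We also write $w(S,T)=\sum_{a\in S,b\in T}w(a,b)$ and $\partial S=w(S,\A\setminus S)$. Sums over $a,b$ range over ordered pairs, and $z_+=\max(z,0)$.

\begin{definition}
A campaign is a non-negative function $s$ on $\A$, and $\|s\|=s(\A)$. For $A\subseteq\A$, let $A^0_s=A$, let
$$
A^{j+1}_s=A^j_s\cup\{b\in\A\;|\;s(b)+w(A^j_s,b)\ge\theta(b)\},
$$
and let $A^*_s=\bigcup_j A^j_s$. The price of the network is the least $\|s\|$ such that $\varnothing^*_s=\A$.
\end{definition}

Set $A^*_s$ can only grow when $s$ increases. It is convenient to describe a campaign by the order in which it makes the agents adopt.

\begin{definition}
A schedule is an injective function $x$ from $\A$ to the integers. The deficit of agent $a$ under $x$ is
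$$
\delta_x(a)=\theta(a)-\sum_{b:\,x(b)<x(a)}w(b,a).
$$
\end{definition}

A positive deficit has to be paid for, while a negative deficit is wasted peer pressure. The next two lemmas are essentially in~\cite{cdf26}.

\begin{lemma}\label{schedules}
\begin{enumerate}
\item Let $x$ be a schedule of the network induced on a set $C\subseteq\A$. If $s(a)=\delta_x(a)_+$ for all $a\in C$, then $C\subseteq\varnothing^*_s$.
\item Let $x$ list the agents of $\varnothing^*_s$ by their step of adoption, followed by all other agents. Then $\delta_x(a)\le s(a)$ for each $a\in\varnothing^*_s$.
\end{enumerate}
In particular, the price is $\min_x\sum_a\delta_x(a)_+$.
\end{lemma}
\begin{proof}
For item 1, once all predecessors of $a$ in $C$ have adopted, the pressure on $a$ is at least $\theta(a)$. So the claim follows by induction along $x$. For item 2, all agents who adopt at an earlier step than $a$ precede $a$ in $x$.
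\end{proof}

\begin{lemma}\label{conservation}
If $S$ is an initial segment of a schedule $x$, then $\delta_x(S)=\theta(S)-w(S,S)/2$. In a majority network, this number is at least $\partial S/2$.
\end{lemma}
\begin{proof}
Each tie inside $S$ is subtracted exactly once, at its later end. In a majority network, $2\theta(S)\ge\deg(S)=w(S,S)+\partial S$.
\end{proof}

It follows that a cheap campaign never reaches an agent with a large threshold.

\begin{corollary}\label{heavy}
In a majority network, $\theta(a)\le 2\|s\|$ for each $a\in\varnothing^*_s$.
\end{corollary}
\begin{proof}
Take $x$ from item 2 of Lemma~\ref{schedules}, and let $S$ be the set of predecessors of $a$. By Lemma~\ref{conservation}, $\theta(a)\le s(a)+\partial S\le s(a)+2s(S)$.
\end{proof}

\section{Local Schedules}\label{local section}

In this section and the next one, we fix $n\ge 2$ and consider networks $(U,w,\theta)$ with $U\subseteq\{1,\dots,n\}$. The thresholds are arbitrary, and they may be negative.

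\subsection{Definition}

The {\em slots} of agent $a$ are the elements of $T_a=\{a+jn\;|\;0\le j\le n\}$. A {\em placement} is a function $\alpha$, defined on a subset of $U$, such that $\alpha(a)\in T_a$. We denote the size of its domain by $|\alpha|$. Different agents have different slots, so placements are injective. Every order of $U$ is the order of some placement.

A local schedule imitates a random placement of $U$, but it only describes a few agents at a time.

\begin{definition}\label{local}
A local schedule $X$ of level $\ell\ge 1$ consists of the following data.
\begin{enumerate}
\item For each set of at most $\ell+1$ agents, a probability distribution $P$ on its placements. The distribution for a subset is the marginal of the distribution for the set. We denote the random placement by $x$. For $|\alpha|\le\ell$ and $a$ in the domain of $\alpha$, let
$$
D_a(\alpha)=\theta(a)P(\alpha)-\sum_{b\in U}w(b,a)\Pr[x\supseteq\alpha,\ x(b)<x(a)].
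$$
\item For the same $\alpha$ and $a$, numbers $M_a(\alpha)\ge D_a(\alpha)_+$. They are consistent: if $|\alpha|<\ell$ and $b$ is outside the domain of $\alpha$, then $M_a(\alpha)$ is the sum of $M_a(\alpha')$ over all extensions $\alpha'$ of $\alpha$ to $b$.
\end{enumerate}
\end{definition}

These are linear conditions on $n^{O(\ell)}$ numbers. The numbers $W_a(\alpha)=M_a(\alpha)-D_a(\alpha)$ are also non-negative and consistent. When $\alpha$ only places $a$, in slot $t$, we write $D_a(t)$, $M_a(t)$, and $W_a(t)$. Let
$$
\spend(X)=\sum_{a}\sum_{t\in T_a}M_a(t),\qquad
\waste(X)=\sum_{a}\sum_{t\in T_a}W_a(t),
$$
and $\cost(X)=\spend(X)+\waste(X)$. By the symmetry of $w$,
\begin{equation}\label{balance}
\spend(X)-\waste(X)=\theta(U)-w(U,U)/2.
\end{equation}
For example, a single placement $x$ of $U$ gives a local schedule of every level, with $M_a(\alpha)=\delta_x(a)_+P(\alpha)$. Its cost is $\sum_a|\delta_x(a)|$.

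Every event below involves at most $\ell+1$ agents. Independent copies are always taken of the distribution for these agents, so no distribution on placements of all of $U$ is assumed.

\subsection{Operations}

The first operation is conditioning. Let $\ell\ge2$, and let $F\subseteq T_c$ be such that $\Pr[x(c)\in F]>0$. To define $X|F$ at $\alpha$, sum $P(\alpha')$ and $M_a(\alpha')$ over the placements $\alpha'\supseteq\alpha$ of the domain of $\alpha$ together with $c$ such that $\alpha'(c)\in F$. Then divide by $\Pr[x(c)\in F]$. The result is a local schedule of level $\ell-1$. Because $M_a$ and $W_a$ are non-negative and consistent,
\begin{equation}\label{conditioning}
\sum_{t:\,\Pr[x(c)=t]>0}\Pr[x(c)=t]\cdot\cost(X|\{t\})\le\cost(X).
\end{equation}

The second operation combines independent copies.

\begin{lemma}\label{minmax}
For each local schedule $X$ and each $k\ge 1$, there are local schedules $Y$ and $Y'$ of the same level whose distributions are those of the pointwise minimum and the pointwise maximum of $k$ independent copies of $x$. Both have cost at most $2k\cdot\cost(X)$. Moreover, $M^Y_a(t)\le kM_a(t)$ for all $a$ and $t$.
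\end{lemma}
\begin{proof}
For a tuple $\alpha_1,\dots,\alpha_k$ of placements with minimum $\beta$, let $i$ be the least index such that $\alpha_i(a)=\beta(a)$. Summing over all such tuples, define
$$
M^Y_a(\beta)=\sum M_a(\alpha_i)\prod_{j\ne i}P(\alpha_j).
$$
Index $i$ depends only on the slots of $a$, so these numbers are consistent. They are non-negative, and $M^Y_a(t)\le kM_a(t)$. If $y(a)=x_i(a)$, then $x_i(b)<x_i(a)$ implies $y(b)<y(a)$. Hence,
$$
D^Y_a(\beta)\le\sum D_a(\alpha_i)\prod_{j\ne i}P(\alpha_j)\le M^Y_a(\beta).
$$
Thus, $Y$ is a local schedule with $\spend(Y)\le k\cdot\spend(X)$. By~(\ref{balance}),
$$
\cost(Y)=2\,\spend(Y)+\waste(X)-\spend(X)\le 2k\cdot\cost(X).
$$

For the maximum, define $W^{Y'}_a$ from $W_a$ by the same formula, summing over tuples with maximum $\beta$. If $y'(a)=x_i(a)$, then $y'(b)<y'(a)$ implies $x_i(b)<x_i(a)$. Hence, $D^{Y'}_a\ge -W^{Y'}_a$, and $M^{Y'}_a=D^{Y'}_a+W^{Y'}_a$ satisfies Definition~\ref{local}. Now $\waste(Y')\le k\cdot\waste(X)$, and~(\ref{balance}) bounds the cost as before.
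\end{proof}

The third operation splits a network. Let $U$ be partitioned into an ordered list of {\em blocks}. The network of block $B$ is the network induced on $B$, with the threshold of each agent lowered by the total influence on it from earlier blocks. If we schedule each block and concatenate the results, then each agent has the same deficit in $U$ as in its block.

\begin{lemma}\label{split}
Let $Y$ be a local schedule on $U$, and let
$$
\omega(a,b)=w(a,b)\Pr[y(b)<y(a)].
$$
Each block $B$ has a local schedule $Y_B$ of the same level such that
\begin{align*}
\spend(Y_B)&=\sum_{a\in B}\Big(\sum_t M^Y_a(t)+\sum_{b\mbox{\scriptsize\ in a later block}}\omega(a,b)\Big),\\
\waste(Y_B)&=\sum_{a\in B}\Big(\sum_t W^Y_a(t)+\sum_{b\mbox{\scriptsize\ in an earlier block}}\omega(b,a)\Big).
\end{align*}
\end{lemma}
\begin{proof}
Keep the distributions of $Y$ on subsets of $B$. In the network of $B$, the number $D^Y_a(\alpha)$ changes by
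$$
\sum_{b\mbox{\scriptsize\ later}}w(a,b)\Pr[y\supseteq\alpha,\ y(b)<y(a)]
-\sum_{b\mbox{\scriptsize\ earlier}}w(a,b)\Pr[y\supseteq\alpha,\ y(a)<y(b)].
$$
Add the first sum to $M^Y_a(\alpha)$. Then $W^Y_a(\alpha)$ increases by the second sum.
\end{proof}

\subsection{Crossings}

Two cheap schedules can disagree on very many ties. The next lemma says that few of these ties cross any one monotone curve in the plane with coordinates $x$ and $y$.

\begin{definition}
Let $g$ be a non-decreasing function. Pair $(a,b)$ crosses $g$ with respect to $x$ and $y$ if
$$
x(a)<x(b),\quad y(b)<y(a),\quad x(a)\le g(y(a)),\quad x(b)>g(y(b)).
$$
\end{definition}

\begin{lemma}\label{crossing}
Let $X$ and $Y$ be local schedules for the same network, and let $x$ and $y$ be independent. For each non-decreasing function $g$,
$$
\sum_{a,b}w(a,b)\Pr[(a,b)\mbox{ crosses }g]\le\spend(X)+\waste(Y).
$$
\end{lemma}
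\begin{proof}
Let $\psi(a)=\one[x(a)\le g(y(a))]$, and consider
$$
Q=\sum_a\sum_b w(b,a)\,\E\big[\psi(a)\cdot(\one[y(b)<y(a)]-\one[x(b)<x(a)])\big].
$$
For a fixed $a$, the inner sum is equal to
$$
\sum_{t,t'\in T_a:\ t\le g(t')}\big(D^X_a(t)\Pr[y(a)=t']-\Pr[x(a)=t]\,D^Y_a(t')\big),
$$
because the terms with $\theta(a)$ cancel. Since $D^X_a\le M^X_a$ and $-D^Y_a\le W^Y_a$, we have $Q\le\spend(X)+\waste(Y)$.

Now group the terms of $Q$ by unordered pairs. An outcome in which $x$ and $y$ order the pair alike contributes zero. In any other outcome, name the two agents so that $x(a)<x(b)$ and $y(b)<y(a)$. The contribution is $w(a,b)(\psi(a)-\psi(b))$. If $\psi(b)=1$, then
$$
x(a)<x(b)\le g(y(b))\le g(y(a)),
$$
so $\psi(a)=1$. Thus, the contribution is $w(a,b)$ if $(a,b)$ crosses $g$, and zero otherwise. Therefore, $Q$ is the sum in the statement.
\end{proof}

\section{Rounding}\label{rounding section}

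This section is devoted to the following result.

\begin{theorem}\label{rounding}
There are constants $K$ and $h_0$ with the following property. For an integer $h\ge h_0$, let $\epsilon=\log_2(Kh^6)/h$. There are a level $\ell_h=O(2^hh^4\log^2n)$ and a randomized algorithm that turns each local schedule $X$ of level $\ell_h$ into a schedule $z$ such that
$$
\sum_{a\in U}|\delta_z(a)|\le 3n^{\epsilon}\cdot\cost(X).
$$
Its expected time is $n^{O(h\ell_h)}$ times a polynomial in the length of the input.
\end{theorem}

Throughout the section, $h\ge4$ and
$$
m=|U|,\qquad r=2^h,\qquad \gamma=\frac1{8h},\qquad \rho=\frac{\gamma^2}{2},\qquad
\kappa=\left\lceil\frac{4r\ln(n+1)}{\gamma^4}\right\rceil.
$$
For a local schedule of level at least 2 and an integer $t$, let
$$
F_a(t)=\Pr[x(a)\le t],\qquad d_t(a,b)=\Pr[x(a)\le t<x(b)].
$$
Then $d_t(a,a)=0$ and
\begin{equation}\label{triangle}
d_t(c,b)\le d_t(c,a)+d_t(a,b),\qquad F_a(t)-F_b(t)\le d_t(a,b).
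\end{equation}

\subsection{Scattering}

We first make sure that no large group of agents with uncertain adoption times behaves as a unit.

\begin{definition}
Agent $a$ is undecided at $t$ if $\gamma\le F_a(t)\le1-\gamma$. A local schedule is scattered if, for each $t$ and each $a$ undecided at $t$, at most $m/r$ agents $b$ are undecided at $t$ and satisfy $d_t(a,b)\le\rho$.
\end{definition}

\begin{lemma}\label{scatter}
If $X$ has level at least $\kappa+2$, then conditioning on some placement of at most $\kappa$ agents gives a scattered local schedule of cost at most $2\,\cost(X)$.
\end{lemma}
\begin{proof}
For a local schedule $Z$ obtained from $X$ by conditioning, let
$$
\Pi(Z)=\frac{\cost(Z)}{\cost(X)}+\frac{\sum_{b\in U}H(z(b))}{m\ln(n+1)},
$$
where $H$ is entropy with natural logarithms. If $\cost(X)=0$, then $\cost(Z)=0$ by~(\ref{conditioning}), and we omit the first term. Note that $\Pi\ge0$ and $\Pi(X)\le2$.

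Suppose that $t$ and $a$ witness that $Z$ is not scattered. For more than $m/r$ agents $b$, the event $z(a)\le t<z(b)$ has probability at most $\gamma^2/2$. Under the product of the two marginals, it has probability at least $\gamma^2$. By Pinsker's inequality, the mutual information of $z(a)$ and $z(b)$ is at least $\gamma^4/2$. Hence, conditioning on $z(a)$ lowers the sum of the entropies by more than $m\gamma^4/(2r)$ on average. By~(\ref{conditioning}), it does not raise the cost on average. So some value of $z(a)$ lowers $\Pi$ by more than $2/\kappa$.

This step can be repeated fewer than $\kappa$ times. The final local schedule is scattered, and it satisfies $\Pi\le2$.
\end{proof}

\subsection{Blocks}

We use the following form of a truncated exponential radius.

\begin{lemma}\label{radius}
For each interval of length $\Delta>0$ and each integer $L\ge1$, there is a random number $\xi$ in this interval such that, for all real $z$ and all $u\ge0$,
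$$
\Pr[z\le\xi<z+u]\le\frac{(L+1)u}{\Delta}\left(\Pr[\xi\ge z]+2^{-L}\right).
$$
\end{lemma}
\begin{proof}
Cut the interval into equal parts numbered $0,\dots,L$ from the left. Choose part $j<L$ with probability $2^{-j-1}$ and part $L$ with probability $2^{-L}$. Let $\xi$ be uniform in the chosen part. The probability of part $j<L$ equals the total probability of the later parts. So the density at any point $z'\ge z$ is at most $(L+1)(\Pr[\xi\ge z]+2^{-L})/\Delta$.
\end{proof}

Let $X$ be scattered and of level at least 2, and let $m>r$. We construct a random ordered partition of $U$ in two stages.

\medskip\noindent{\em Routing.}
The median of $a$ is the least $t$ such that $F_a(t)\ge1/2$. It is a slot of $a$, so the medians are distinct. Cut $(0,n^2+n]$ into $r$ consecutive half-open intervals with integer ends, each containing at most $\lceil m/r\rceil\le2m/r$ medians. Make them the leaves of a complete binary tree of depth $h$. Identify each node with the union $J$ of the leaves below it. For an inner node $J$, let $t_J$ be the point between its two children.

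Choose one number $\eta$ uniformly from $[\gamma,2\gamma]$. Each agent $a$ starts at the root. At an inner node $J$, it goes left if $F_a(t_J)>1-\eta$, goes right if $F_a(t_J)<\eta$, and stops otherwise. Agents who go left are put before those who stop, and these are put before those who go right.

An agent who reaches $J=(t',t'']$ belongs to the set
$$
U_J=\{a\in U\;|\;F_a(t')\le2\gamma\mbox{ and }F_a(t'')\ge1-2\gamma\},
$$
which does not depend on $\eta$. In particular, its median is in $J$. The agents who reach a leaf form one block, of size at most $2m/r$. Empty blocks are discarded.

\medskip\noindent{\em Carving.}
Let $S$ be the set of agents who stop at an inner node $J$, and let $d=d_{t_J}$. All these agents are undecided at $t_J$. We remove blocks from $S$ in phases $i=0,1,\dots$, and we list them in the order of removal. Phase $i$ repeats the following step as long as possible.
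\begin{enumerate}
\item Find $c\in S$ such that more than $m/r^{i+2}$ agents $b\in S$ satisfy $d(c,b)\le\rho/(i+2)$.
\item Draw a fresh $\xi$ from $[\rho/(i+2),\rho/(i+1)]$ by Lemma~\ref{radius}, with $L=h(i+2)$.
\item Remove the block $\{b\in S\;|\;d(c,b)\le\xi\}$ from $S$.
\end{enumerate}
Phase $i$ removes fewer than $r^{i+2}=2^L$ blocks. Each of them has at most $m/r^{i+1}$ agents. For $i=0$ this is because $X$ is scattered, and for $i>0$ it is because phase $i-1$ has ended. Set $S$ is empty after the first phase with $m/r^{i+2}<1$.

\medskip
If $a$ ends up in an earlier block than $b$, then this is decided at some inner node $J$ with $a,b\in U_J$, either by routing or in a phase of carving.

\begin{lemma}\label{separation}
The probability that $a$ is put before $b$ by routing at $J$ is at most $16h\cdot d_{t_J}(a,b)$. The probability that this happens in phase $i$ of carving at $J$ is at most $512h^3(i+2)^3\cdot d_{t_J}(a,b)$.
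\end{lemma}
\begin{proof}
In the first case, $\eta$ or $1-\eta$ lies in $[F_b(t_J),F_a(t_J)]$. By~(\ref{triangle}), this has probability at most $2d_{t_J}(a,b)/\gamma$.

In the second case, some step of phase $i$ starts with $a,b\in S$ and has
$$
d(c,a)\le\xi<d(c,b)\le d(c,a)+d(a,b).
$$
Apply Lemma~\ref{radius} to each such step, given all earlier choices. The term $\Pr[\xi\ge d(c,a)]$ is the conditional probability that the step removes $a$. The expected sum of these terms is at most 1. The terms $2^{-L}$ also add up to at most 1. So the probability is at most $2(L+1)d(a,b)/\Delta$. Finally, $L+1\le2h(i+2)$ and $1/\Delta=128h^2(i+1)(i+2)$.
\end{proof}

\subsection{Cost of the Partition}

The partition is built from $X$, but we do not split $X$ itself. In $X$, an agent of $U_J$ may still have a noticeable chance of being outside $J$, and these rare events could multiply the cost by $r$. Instead, we split the local schedule $Y$ given by
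$$
y=\max_{1\le i\le h}\ \min_{1\le j\le h}\ x_{ij},
$$
where the $x_{ij}$ are independent copies of $x$. By Lemma~\ref{minmax}, applied twice,
\begin{equation}\label{cost Y}
\cost(Y)\le4h^2\cost(X).
\end{equation}

\begin{lemma}\label{rare}
For all $a,b\in U_J$,
$$
\Pr[y(b)<y(a)\mbox{ and }\{y(a),y(b)\}\not\subseteq J]\le\frac{16h^2}{r^2}\Pr[x(b)<x(a)].
$$
\end{lemma}
\begin{proof}
If $y(b)<y(a)$, then $x_{ij}(b)<x_{ij}(a)$ for some $i$ and $j$. Fix these indices. Let $J=(t',t'']$ and $c\in\{a,b\}$, and consider the matrix of the slots of $c$ in the $h^2$ copies.

If $y(c)\le t'$, then each row other than row $i$ has an entry that is at most $t'$. This has probability at most $(2\gamma h)^{h-1}=4^{1-h}$. If $y(c)>t''$, then in some row all entries outside position $(i,j)$ exceed $t''$. This has probability at most $h(2\gamma)^{h-1}\le4^{1-h}$. Both events are independent of $x_{ij}$. It remains to sum over the two events, the two agents $c$, and the $h^2$ pairs of indices.
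\end{proof}

The next lemma is the heart of the proof. There are $r-1$ inner nodes, but each level of the tree is paid for only once. Function $\omega$ is as in Lemma~\ref{split}.

\begin{lemma}\label{total}
Let $\Gamma=\sum_J\sum_{a,b\in U_J}\omega(a,b)\,d_{t_J}(a,b)$, where $J$ ranges over the inner nodes. Then $\Gamma\le5h^3\cost(X)$.
\end{lemma}
\begin{proof}
Take $x$ independent of $y$. The term for $J$, $a$, and $b$ is $w(a,b)$ times the probability that
$$
y(b)<y(a)\quad\mbox{and}\quad x(a)\le t_J<x(b).
$$

First, consider the outcomes in which $y(a),y(b)\in J$. The nodes at a given depth partition $(0,n^2+n]$. Define $g(t)=t_J$, where $J$ is the node at this depth that contains $t$. Function $g$ is non-decreasing. In the outcomes considered, $(a,b)$ crosses $g$, and different nodes at this depth give disjoint events. By Lemma~\ref{crossing} and~(\ref{cost Y}), each of the $h$ depths contributes at most $(1+4h^2)\cost(X)$.

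By Lemma~\ref{rare}, the other outcomes for node $J$ contribute at most
$$
\frac{16h^2}{r^2}\sum_{a,b}w(a,b)\Pr[x(b)<x(a)]\,d_{t_J}(a,b).
$$
Apply Lemma~\ref{crossing} to two independent copies of $X$ and the constant function $t_J$. It shows that the last sum is at most $\cost(X)$. There are fewer than $r$ inner nodes, and $h^2\le r$. Therefore,
$$
\Gamma\le\big(h(1+4h^2)+16\big)\cost(X)\le5h^3\cost(X).
$$
\end{proof}

\begin{lemma}\label{step}
There is an absolute constant $C\ge 1$ such that, if $\epsilon\le1$ and $r^\epsilon\ge2$, then
$$
\E\sum_B|B|^\epsilon\cost(Y_B)\le Ch^6r^{-\epsilon}\cdot m^\epsilon\cost(X),
$$
where $B$ ranges over the blocks.
\end{lemma}
\begin{proof}
By Lemma~\ref{split}, the blocks share the cost of $Y$. In addition, whenever $a$ is in an earlier block than $b$, each of the two blocks pays $\omega(a,b)$. Every block satisfies $(|B|/m)^\epsilon\le2r^{-\epsilon}$. If $a$ is put before $b$ in phase $i$, then both blocks are removed in phase $i$ or later. So both satisfy
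$$
(|B|/m)^\epsilon\le r^{-\epsilon(i+1)}\le r^{-\epsilon}2^{-i}.
$$
By Lemma~\ref{separation}, the expectation is at most $m^\epsilon r^{-\epsilon}$ times
$$
2\,\cost(Y)+64h\,\Gamma+1024h^3\,\Gamma\sum_{i\ge0}2^{-i}(i+2)^3.
$$
The series converges. Now use~(\ref{cost Y}) and Lemma~\ref{total}.
\end{proof}

\subsection{Recursion}

We can now prove Theorem~\ref{rounding}. Let $K=2C$, so that $r^\epsilon=2Ch^6\ge 2$. Choose $h_0\ge4$ such that $\epsilon\le1$ for all $h\ge h_0$. Let $\ell_h=r+\kappa\lceil\log_2n\rceil$.

\medskip\noindent{\em Case I:} $m\le r$. Return a schedule $z$ with the least $\sum_a|\delta_z(a)|$, found by exhaustive search.

\medskip\noindent{\em Case II:} $m>r$. Find the scattered local schedule of Lemma~\ref{scatter} by trying all placements of at most $\kappa$ agents. Construct the blocks and $Y$ from it. Round each $Y_B$ recursively, and concatenate the results.

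\medskip
Each step of Case II uses at most $\kappa$ levels and divides the size by at least $r/2\ge2$. So the level is at least $\kappa+r$ in Case II and at least $r$ in Case I.

We show by induction that $\E\sum_a|\delta_z(a)|\le m^\epsilon\cost(X)$. In Case I, the level is at least $m$. For each placement $\alpha$ of $U$,
$$
P(\alpha)\,|\delta_\alpha(a)|=|D_a(\alpha)|\le M_a(\alpha)+W_a(\alpha).
$$
Summing over $\alpha$ and $a$, we see that some placement has $\sum_a|\delta_\alpha(a)|\le\cost(X)$. In Case II, the induction hypothesis, Lemma~\ref{scatter}, and Lemma~\ref{step} give the bound $2Ch^6r^{-\epsilon}m^\epsilon\cost(X)=m^\epsilon\cost(X)$.

Fix a rational number between $2n^\epsilon$ and $3n^\epsilon$. Repeat the procedure until $\sum_a|\delta_z(a)|$ is at most this number times $\cost(X)$. By Markov's inequality, at most two runs are needed on average.

A run makes $O(n)$ calls, each with $n^{O(h\ell_h)}$ arithmetic operations. Scale the weights and the thresholds to integers, and keep each local schedule over a common denominator. Then one call multiplies the length of the numbers by $O(h^2)$. The depth is at most $1+\log_2n/(h-1)$, so the total growth is polynomial. Each random number is only compared with finitely many rationals. The outcomes have rational probabilities, so they can be sampled exactly in expected polynomial time. This proves Theorem~\ref{rounding}.

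\medskip
The theorem already answers the question of full adoption. The {\em imbalance} of a vertex ordering of a graph is the sum, over all vertices, of the absolute difference between the numbers of earlier and later neighbours.

\begin{corollary}\label{full}
For any network with $n$ agents and price $p$, let $\sigma=w(\A,\A)/2-\theta(\A)$. In the time of Theorem~\ref{rounding}, one can find $s$ such that $\varnothing^*_s=\A$ and
$$
\|s\|\le3n^\epsilon(p+\sigma_+/2).
$$
In the same time, the minimum imbalance and the brush number of any graph with $n$ vertices can be approximated within $3n^\epsilon$.
\end{corollary}
\begin{proof}
Find a local schedule of level $\ell_h$ and of the least cost by linear programming, and round it to $z$. By Lemma~\ref{conservation}, each schedule $x$ satisfies $\sum_a|\delta_x(a)|=2\sum_a\delta_x(a)_++\sigma$. Hence,
$$
2\sum_a\delta_z(a)_++\sigma\le3n^\epsilon(2p+\sigma).
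$$
The first claim follows from Lemma~\ref{schedules}. In the $1/2$-network of a graph, the imbalance of $x$ is $2\sum_a|\delta_x(a)|$. The brush number is half of the minimum imbalance~\cite{gmnp09}.
\end{proof}

\section{Influence Maximization}\label{max section}

We now let the campaign choose whom to reach. Consider a majority network with agents $\A=\{1,\dots,n\}$, where $n\ge2$, a non-negative value function $v$ on $\A$, and a budget $p\ge0$. Let
$$
\opt(p)=\max\{v(\varnothing^*_s)\;|\;\|s\|\le p\}.
$$
Taking $v=1$ counts the adopters. Taking $v$ to be the indicator of $B$ expresses the relation $\varnothing\rhd_pB$.

\begin{theorem}\label{main}
For each $h\ge h_0$, there is a randomized algorithm that, given a majority network, $v$, and $p$, returns a campaign $s$ such that
$$
v(\varnothing^*_s)\ge\opt(p)\qquad\mbox{and}\qquad\|s\|\le O(n^\epsilon\log n)\cdot p,
$$
where $\epsilon=\log_2(Kh^6)/h$. Its expected time is $n^{O(2^hh^5\log^2n)}$ times a polynomial in the length of the input. The implied constants are absolute.
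\end{theorem}

The three rows of the table in the introduction correspond to a large constant $h$, to $h=\lceil\log_2\log_2n\rceil$, and to $h$ equal to a small constant multiple of $\log_2n$. In the last case, $n^\epsilon=(Kh^6)^{(\log_2n)/h}$ is polylogarithmic.

\subsection{Relaxation}

We use the last slot to mean that an agent does not adopt. Agent $a$ is {\em late} if $x(a)=a+n^2$. Otherwise, $x(a)\le n^2$, and $a$ is {\em on time}. For a local schedule $X$, let
$$
\pi_a=\Pr[a\mbox{ is on time}],\qquad
\pay_X(C)=\sum_{a\in C}\ \sum_{t\in T_a,\ t\le n^2}M_a(t).
$$
If $\pi_c>0$, let $X_c$ be $X$ conditioned on $c$ being on time. The algorithm finds a local schedule $X$ of level $\ell_h+1$ that maximizes $\Lambda=\sum_av(a)\pi_a$ subject to these constraints:
\begin{enumerate}
\item $\pay_X(\A)\le p$,
\item $\pay_{X_c}(\A)\le p$ for each $c$ such that $\pi_c>0$,
\item $\pi_a=0$ for each $a$ such that $\theta(a)>2p$.
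\end{enumerate}
We impose the second constraint for every $c$ in the linear form $\sum_a\sum_\alpha M_a(\alpha)\le p\,\pi_c$. Here $\alpha$ ranges over the placements of $\{a,c\}$ in which both agents are on time.

\begin{lemma}\label{relaxation}
$\Lambda\ge\opt(p)$.
\end{lemma}
\begin{proof}
Take an optimal campaign. Let $x(a)=a+(j-1)n$ if $a$ adopts at step $j$, and let all other agents be late. By Lemma~\ref{schedules} and Corollary~\ref{heavy}, the local schedule of this placement satisfies the constraints.
\end{proof}

The second part of Lemma~\ref{conservation} extends to local schedules.

\begin{lemma}\label{boundary}
For each local schedule $Z$ of a majority network,
$$
\sum_{a,b}w(a,b)\Pr[a\mbox{ is on time, }b\mbox{ is late}]\le2\,\pay_Z(\A).
$$
\end{lemma}
\begin{proof}
Any agent who precedes an agent on time is also on time. Hence,
\begin{align*}
\pay_Z(\A)&\ge\sum_a\sum_{t\le n^2}D_a(t)\\
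&=\sum_a\theta(a)\Pr[a\mbox{ is on time}]-\frac12\sum_{a,b}w(a,b)\Pr[a,b\mbox{ are on time}].
\end{align*}
It remains to use $\theta(a)\ge\frac12\sum_bw(a,b)$.
\end{proof}

Let $L=\lceil\log_2n\rceil$. Next, we show how to win a set whose members are likely to be on time.

\begin{lemma}\label{completion}
Let $Z$ be a local schedule of level $\ell_h$ of a majority network, and let each agent of $C$ be on time with probability at least $1/2$. In the time of Theorem~\ref{rounding}, one can find $s$ such that $C\subseteq\varnothing^*_s$ and $\|s\|\le6n^\epsilon\Phi(Z,C)$, where
$$
\Phi(Z,C)=L\cdot\pay_Z(C)+\partial C+\theta(C)/n.
$$
\end{lemma}
\begin{proof}
Let $Y$ be the minimum of $L$ copies of $Z$. By Lemma~\ref{minmax}, $\pay_Y(C)\le L\cdot\pay_Z(C)$. In $Y$, each agent of $C$ is late with probability at most $1/n$. For each $\alpha$ in which $a$ is late, reset $M^Y_a(\alpha)$ to $\theta(a)P^Y(\alpha)$. Since $\theta(a)\ge0$, this preserves Definition~\ref{local}.

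Apply Lemma~\ref{split} with $C$ as the first block. We obtain a local schedule $Y_C$ of the network induced on $C$ such that $\spend(Y_C)\le\Phi(Z,C)$. By~(\ref{balance}) and the majority condition, $\waste(Y_C)\le\spend(Y_C)$. So $\cost(Y_C)\le2\Phi(Z,C)$. Now apply Theorem~\ref{rounding} and Lemma~\ref{schedules}.
\end{proof}

\subsection{Clusters}

The probabilities $\pi_a$ may all be small. We therefore group the agents into clusters that tend to be on time together. For $\pi_c>0$, let
$$
e(c,a)=\Pr[a\mbox{ is late}\;|\;c\mbox{ is on time}].
$$
Start with $S=\A$. While some agent of $S$ has $\pi_a>0$, choose $c\in S$ with the largest $\pi_c$. Draw a fresh $\xi$ from $[0,1/4]$ by Lemma~\ref{radius}, with parameter $L$. Remove from $S$ the {\em cluster} $C=\{a\in S\;|\;e(c,a)\le\xi\}$. It contains its {\em center} $c$, and we write $\pi_C=\pi_c$.

There are at most $n\le2^L$ clusters. They are disjoint, and they consist exactly of the agents with $\pi_a>0$. By the choice of the centers,
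\begin{equation}\label{cover}
\sum_C\pi_C\,v(C)\ge\Lambda.
\end{equation}

\begin{lemma}\label{clusters}
$\E\sum_C\pi_C\,\partial C\le32(L+1)p$.
\end{lemma}
\begin{proof}
Charge each tie on the boundary of a cluster to the step that first removes one of its ends. Suppose that the step with center $c$ removes $a$ and leaves $b$. Later centers have no larger probabilities, so this tie contributes at most $2\pi_cw(a,b)$ to the sum.

Let $u=\Pr[a\mbox{ is on time, }b\mbox{ is late}]$. Then $e(c,b)\le e(c,a)+u/\pi_c$. By Lemma~\ref{radius}, the expected charge of $(a,b)$ at this step, given the earlier steps, is at most
$$
8(L+1)\,w(a,b)\,u\cdot\big(\Pr[\mbox{the step removes }a]+2^{-L}\big).
$$
As in Lemma~\ref{separation}, the expected sum of the last factor over all steps is at most 2. Sum over $(a,b)$ and apply Lemma~\ref{boundary}.
\end{proof}

The algorithm repeats the clustering until $\sum_C\pi_C\,\partial C\le64(L+1)p$. This takes at most two attempts on average.

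\begin{lemma}\label{items}
For each cluster $C$, one can find a campaign $s_C$ with $C\subseteq\varnothing^*_{s_C}$ in such a way that $\sum_C\pi_C\|s_C\|$ and $\max_C\|s_C\|$ are both at most $O(n^\epsilon\log n)\cdot p$.
\end{lemma}
\begin{proof}
Let $c$ be the center of $C$. We compute two campaigns and keep the cheaper one.

The first campaign comes from Lemma~\ref{completion}, applied to $X_c$ and $C$. We have $\pi_c\,\pay_{X_c}(C)\le\pay_X(C)$. Also, $\theta(a)\le2p$ for each $a\in C$ by the third constraint. Hence,
$$
\sum_C\pi_C\,\Phi(X_c,C)\le Lp+64(L+1)p+2p.
$$
This gives the first bound.

For the second campaign, let $C_\tau=\{a\in\A\;|\;e(c,a)\le\tau\}$, where $\tau\in[1/4,1/2]$. This set contains $C$. If $\tau$ is uniform, then the second constraint and Lemma~\ref{boundary}, applied to $X_c$, give
$$
\E\,\partial C_\tau\le4\sum_{a,b}w(a,b)\big(e(c,b)-e(c,a)\big)_+\le8p.
$$
Choose $\tau$ such that $\partial C_\tau\le8p$. Each $a\in C_\tau$ has $\pi_a>0$, and so $\theta(a)\le2p$. Thus, $\Phi(X_c,C_\tau)\le(L+10)p$. Lemma~\ref{completion}, applied to $X_c$ and $C_\tau$, gives the second bound.
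\end{proof}

To complete the proof of Theorem~\ref{main}, minimize $\sum_Cz_C\|s_C\|$ subject to
$$
\sum_Cz_C\,v(C)\ge\Lambda,\qquad 0\le z_C\le1.
$$
By~(\ref{cover}), the point $z_C=\pi_C$ is feasible. An optimal vertex has at most one fractional coordinate. Let $s$ be the sum of the campaigns $s_C$ with $z_C>0$ at this vertex. All these clusters adopt under $s$. So $v(\varnothing^*_s)\ge\Lambda\ge\opt(p)$ by Lemma~\ref{relaxation}. Finally,
$$
\|s\|\le\sum_C\pi_C\|s_C\|+\max_C\|s_C\|\le O(n^\epsilon\log n)\cdot p
$$
by Lemma~\ref{items}. The time is dominated by one linear program of size $n^{O(\ell_h)}$ and at most $2n$ applications of Lemma~\ref{completion}.

\begin{corollary}\label{initial}
Given also a set $A$ of initial adopters, one can find in the same time a campaign $s$ such that $\|s\|\le O(n^\epsilon\log n)\cdot(p+\partial A/2)$ and $v(A^*_s)\ge v(A^*_{s'})$ for every $s'$ with $\|s'\|\le p$.
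\end{corollary}
\begin{proof}
Delete $A$, and lower each remaining threshold by $w(A,a)/2$. The result is a majority network. In it, the campaign $s'(a)+w(A,a)/2$ costs at most $p+\partial A/2$ and wins $A^*_{s'}\setminus A$. Conversely, any campaign for the new network wins at least the same agents in the old one, starting from $A$. Apply Theorem~\ref{main} with budget $p+\partial A/2$.
\end{proof}

\section{Threshold One Half}\label{half section}

In this section we compare $q$-networks for different $q$, again with no initial adopters. A {\em feedback arc set} of a digraph is a set of arcs that meets every directed cycle.

\begin{theorem}\label{regimes}
Fix a rational number $q\in(0,1]$.
\begin{enumerate}
\item If $q>1/2$, then $q$-networks have a deterministic polynomial-time algorithm with factor $2+2q/(2q-1)$.
\item Let $q=1/2$. From any loopless digraph whose minimum feedback arc set has size $\phi\ge1$, one can construct in polynomial time a $q$-network $N$ and an integer $k$ such that $\price(N)\le3k\phi/2$. Any campaign $s$ that wins all agents of $N$ yields, in polynomial time, a feedback arc set of size at most $3\|s\|/k$.
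\item Let $q<1/2$. Let $G$ be a network with $m$ agents, weights in $\{0,1\}$, and integer thresholds $1\le\theta_G(a)\le\deg_G(a)$. One can construct in polynomial time a $q$-network $N$ with $O(m)$ agents such that
$$
q\cdot\price(G)\le\price(N)\le2\,\price(G).
$$
\end{enumerate}
\end{theorem}

An algorithm with factor $R$ approximates the price within $2R$ when the thresholds are positive. Indeed, take $v=1$, start with the budget $\min_a\theta(a)$, and double it until everybody adopts.

By item 2, a constant factor at $q=1/2$ would therefore give a constant approximation for the minimum feedback arc set. Such an approximation is NP-hard under the Unique Games Conjecture~\cite{ghmrc11}. A recent preprint~\cite{o26} proves NP-hardness without this conjecture for the vertex version, which is equivalent to the arc version~\cite{enss98}.

Cordasco et al.~\cite[proof of Theorem~1]{cgrv15} turn any instance of target set selection into a network $G$ of polynomial size, as in item 3, whose price is the optimum of the instance. So the conclusion of Theorem~\ref{main} cannot hold for any $q<1/2$, unless target set selection has a randomized $n^{o(1)}$-approximation in quasi-polynomial time.

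We prove the three items separately.

\subsection{Above One Half}

Let $S=\varnothing^*_s$, where $\|s\|\le p$. By Lemma~\ref{schedules} and Lemma~\ref{conservation},
$$
p\ge\theta(S)-w(S,S)/2\ge\left(1-\frac1{2q}\right)\theta(S).
$$
So $\theta(S)\le2qp/(2q-1)$. By Corollary~\ref{heavy}, $S$ contains only agents with $\theta(a)\le2p$. Agents with threshold zero adopt for free. Take the other agents with $\theta(a)\le2p$ in decreasing order of $v(a)/\theta(a)$, until their total threshold exceeds $2qp/(2q-1)$ or none is left. Pay each of them its threshold. The value won is at least the fractional knapsack optimum, and hence at least $v(S)$. The cost is at most $2qp/(2q-1)+2p$.

\subsection{At One Half}

Let $(V,E)$ be the digraph, with no isolated vertices. We first define a network $H$ on $V\cup E$. Each arc has threshold 2, a tie of weight 2 to its tail, and a tie of weight 1 to its head. The threshold of a vertex is its in-degree. The total threshold and the total weight of the ties are both $3|E|$. By Lemma~\ref{conservation}, the deficits of any schedule of $H$ add up to zero.

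\begin{lemma}\label{arcs}
$\price(H)\le\phi$. Each schedule $x$ of $H$ yields a feedback arc set of size at most $3\sum_a\delta_x(a)_+$.
\end{lemma}
\begin{proof}
Order $V$ so that $\phi$ arcs go backward, and put each arc right after its tail. No arc has a positive deficit. The deficit of a vertex is the number of backward arcs that enter it.

Given $x$, call an arc {\em fast} if it precedes its tail, and {\em slow} if it follows its head. All other arcs go forward, so the fast and the slow arcs form a feedback arc set. A fast arc has deficit at least 1. The deficit of a vertex is the number of slow arcs entering it minus twice the number of fast arcs leaving it. So the number of fast or slow arcs is at most $3\sum_{e\in E}\delta_x(e)_++\sum_{a\in V}\delta_x(a)_+$.
\end{proof}

To bring all thresholds to one half, we pass the same supply of peer pressure through many copies of $H$. Let $g(a)=\deg_H(a)-2\theta_H(a)$. These integers add up to zero. Let $k_0=\sum_ag(a)_+$ and $k=k_0+2|E|$.

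The $1/2$-network $N$ consists of copies $H_1,\dots,H_k$ of $H$ and agents $b_1,\dots,b_{k+1},c_0,\dots,c_k$. For $1\le i\le k$ and $a\in H_i$, let
$$
w(b_i,a)=g(a)_+,\qquad w(c_i,a)=(-g(a))_+,\qquad w(b_i,c_i)=k-k_0.
$$
Also, let $w(c_{i-1},b_i)=k$ for $1\le i\le k+1$. Agents $b_i$ and $c_i$ with $1\le i\le k$ have threshold $k$. If $b_i$ precedes and $c_i$ follows all of $H_i$, then the agents of $H_i$ have the same deficits as in $H$, because
$$
\frac{\deg_H(a)+|g(a)|}{2}-g(a)_+=\theta_H(a).
$$
Consider the order $c_0,b_1,H_1,c_1,b_2,\dots$, with each copy scheduled optimally. Outside the copies, the only positive deficit is $k/2$, at $c_0$. Hence, $\price(N)\le k/2+k\phi\le3k\phi/2$.

Conversely, let $s$ win all agents. By Lemma~\ref{schedules} and Lemma~\ref{conservation}, it gives a schedule $x$ with $\sum_a|\delta_x(a)|\le2\|s\|$. Choose $i$ such that the set $S=H_i\cup\{b_i,c_i\}$ satisfies
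$$
\sum_{a\in S}|\delta_x(a)|\le2\|s\|/k.
$$
Reversing a schedule of a $1/2$-network negates all deficits. So we may assume that $c_{i-1}$ precedes $b_i$.

\medskip\noindent{\em Case I:} $c_i$ precedes $b_{i+1}$. Then $|\delta_x(b_i)|$ is the influence on $b_i$ from earlier agents of $S$. Also, $|\delta_x(c_i)|$ is the influence on $c_i$ from later agents of $S$. Moving $b_i$ before $H_i$ and $c_i$ after it changes the deficits in $H_i$ by at most the sum of these two numbers in total. Thus, $x$ induces a schedule of $H$ with total absolute deficit at most $2\|s\|/k$. Half of this total is positive deficit, and Lemma~\ref{arcs} applies.

\medskip\noindent{\em Case II:} $b_{i+1}$ precedes $c_i$. Both ties that leave $S$ have weight $k$, and they come from earlier agents. Since $\theta(S)=w(S,S)/2+k$, we have $\delta_x(S)=-k$. Hence, $2|E|\le k\le2\|s\|/k$, and $E$ itself is a small enough feedback arc set.

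\subsection{Below One Half}

Below one half, a diffusion can amplify itself, and this supplies peer pressure almost for free. Add to $G$ a hub, tied to each agent $a$ with weight $\deg_G(a)$. Give each $a$ a private neighbour $a'$, tied to it with weight
$$
y_a=\frac{\theta_G(a)+\deg_G(a)}{q}-2\deg_G(a)>0.
$$
Let $\mu=(1-q)/q>1$, and let $k$ be the least positive integer such that $\mu^k\ge\sum_a\deg_G(a)$. Add a path $c_0,\dots,c_k$ with $w(c_{i},c_{i+1})=\mu^i$, where $c_k$ is the hub. Let $N$ be the $q$-network with these weights. The threshold of an agent $a$ of $G$ is now $\theta_G(a)+\deg_G(a)$.

Spending $q$ on $c_0$ makes the whole path adopt. Indeed, for $0<i<k$, the threshold of $c_i$ is $\mu^{i-1}$. The threshold of the hub is at most $q(\mu^{k-1}+\mu^k)=\mu^{k-1}$. After that, each agent $a$ of $G$ needs exactly $\theta_G(a)$, and $a'$ follows $a$ for free. So $\price(N)\le\price(G)+q\le2\,\price(G)$, because $\price(G)\ge1$.

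Conversely, take a schedule $x$ of $N$, and restrict it to $G$. If $a'$ follows $a$, then the deficit of $a$ in $G$ is at most $\delta_x(a)$. Otherwise, it is at most $\delta_x(a)+y_a=\delta_x(a)+\delta_x(a')/q$. By Lemma~\ref{schedules}, $\price(G)\le\price(N)/q$. This finishes the proof of Theorem~\ref{regimes}.

\section{Conclusion}\label{conclusion section}

In symmetric majority networks with equal propensities and no initial adopters, a subpolynomial increase of the budget lets a quasi-polynomial-time algorithm match the best campaign. For any fixed positive threshold fraction below one half, the same guarantee would give a subpolynomial approximation for unrestricted target set selection. The reason for the difference is that the majority rule bounds wasted peer pressure by spending.

The picture at one half is not complete. Our algorithm does not run in polynomial time, and it reaches a polylogarithmic factor only in subexponential time, while our lower bound excludes only constant factors. The loss comes from Lemma~\ref{step}, whose factor $Ch^6$ is paid again at every depth of the recursion. We do not know whether it can be paid just once. The approximability of preventive marketing~\cite{nt17} under the majority rule is not addressed here.

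\end{document}
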